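\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\introparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\UCQ}{\mathrm{UCQ}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\eps}{\varepsilon}

\title{Arbitrage-Free Pricing of Monotone Queries When Prices Leak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A query price that depends on the database tells the buyer something about the
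database. We study arbitrage by buyers who commit to each purchase before seeing
its price, and who then use both the answers and the prices they paid. The
possible databases are the subsets of a finite set of facts, and the seller posts
a monotone, subadditive price list for the base tuples that a buyer retrieves.

For monotone queries we prove two exact characterizations. First, exactly one
deterministic pricing function extends the list and resists such buyers: the price
of the cheapest witness of the answer. Second, if charges may be random and buyers
may be adaptive and make errors, then an extension that is arbitrage-free in
expectation exists if and only if the list is fractionally subadditive. The highest
possible expected price is then that of the cheapest \emph{fractional} witness, and
it is attained by multiplying this price by a uniform number from $[0,2]$.

Randomness also makes pricing tractable. For additive lists and unions of
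conjunctive queries with at most $k$ atoms per disjunct, $k$ fixed, we give a
polynomial-time randomized scheme that is arbitrage-free within a factor $k$. In
contrast, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no deterministic
polynomial-time scheme achieves any constant factor, already for $k=8$ on graphs
with $n$-bit vertices. This holds for every list under which some $n$ tuples cost
$n^{\Omega(1)}$ times as much as any single tuple.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A natural way to sell data is to charge for the tuples that the buyer retrieves.
A seller who also offers joins, projections and unions must extend these tuple
prices to all queries. The extension should avoid \emph{arbitrage}: a buyer should
not be able to work out the answer of an expensive query from cheaper
purchases~\cite{KUBHS15}.

Deep and Koutris~\cite{DK17}, building on Lin and Kifer~\cite{LK14}, divide pricing
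schemes into three classes. The price may depend on the query alone, on the query
and its answer, or on the query and the database. They characterize the
arbitrage-free functions in the first two classes and find a tradeoff in each.
Non-trivial prices of the first kind can be undercut on particular databases. Under
the general construction they give for the second kind, every non-constant query
sometimes costs at least half as much as the whole database. They set the third
class aside because its prices leak information about the data.

The third class, however, contains the pricing functions of~\cite{KUBHS15},
of~\cite{TWBBV13} and of the QIRANA system~\cite{QIRANA}. The guarantees proved for
these functions concern what a buyer can deduce from \emph{answers}. The leak through
\emph{prices} is known~\cite{LM12,LK14}, and the remedy has been to use prices that
disclose nothing beyond the answer. Refusing to give free quotes does not close the
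leak, because the buyer still sees the bill. In Example~\ref{ex:leak}, a single bill
of zero discloses the entire database.

In this paper we allow prices to leak, and we count the leak as part of what is sold.
We call a scheme \emph{leak-proof} if a buyer gains no discount even by using the
prices paid. We ask which schemes are leak-proof, and which of them can be computed
efficiently.

\introparagraph{Our Contribution}
We work with databases that are arbitrary subsets of a finite set of facts, and with
a public, monotone and subadditive price list $c$ for sets of base tuples. Our positive
results concern monotone queries.

We first study deterministic prices. A \emph{witness} is a subset of the database that
gives the same answer as the database. We show that the list price of the cheapest
witness is leak-proof, and that it is the \emph{only} leak-proof extension of $c$
(Theorem~\ref{thm:unique}). Pricing by minimal witnesses was proposed by Tang et
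al.~\cite{TWBBV13} as one possible model; our theorem shows that the seller has no other
choice. We also mark the limits of this result. If negated atoms are allowed, then under
any leak-proof function the whole database costs at most twice the highest price of
looking up one tuple (Theorem~\ref{thm:negation}). Answer-dependent prices collapse in
the same way, with the constant $12$, already for conjunctive queries over graphs on a
finite vertex set (Theorem~\ref{thm:aps}).

Second, we consider stronger buyers, who choose their purchases adaptively and at
random, and who tolerate some probability of error. In general no deterministic price
resists them (Corollary~\ref{cor:needrandom}), but random charges do. An extension of
$c$ that is leak-proof in expectation exists if and only if $c$ is fractionally
subadditive. In that case the largest possible expected price is that of the cheapest
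\emph{fractional witness}, and the seller attains it by charging a uniformly random
amount between zero and twice this price (Theorem~\ref{thm:random}). Arbitrarily small
relative noise suffices if a constant factor may be lost. The reason is that the
fractional witness which sets the price also bounds how much the price can change when
tuples are deleted. A noisy bill therefore distinguishes the database from its subsets
no better than spot checks of the same cost.

Third, we show that randomness decides whether pricing is tractable. For additive lists
and unions of conjunctive queries with at most $k$ atoms per disjunct, a linear program
gives a scheme that is leak-proof within a factor $k$ against the stronger buyers, and
that runs in polynomial time for fixed $k$ (Theorem~\ref{thm:lp}). For $k\geq3$, no
scheme that charges at least the fractional witness price and runs in time polynomial in
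the bundle and the data has a factor below $k-1$, unless $\mathrm{P}=\mathrm{NP}$
(Theorem~\ref{thm:tight}). Deterministic polynomial-time schemes cannot achieve any
constant factor, even against the weaker buyers, unless
$\mathrm{NP}\subseteq\mathrm{P/poly}$. We prove this for queries with eight atoms over
graphs with $n$-bit vertices, and for every list under which some $n$ tuples cost
$n^{\Omega(1)}$ times the most expensive tuple (Theorem~\ref{thm:hard}).

\introparagraph{Organization}
Section~\ref{sec:framework} defines the model. Sections~\ref{sec:det}
and~\ref{sec:rand} treat deterministic and randomized pricing, and
Section~\ref{sec:compute} treats their complexity. Section~\ref{sec:related} discusses
earlier work, and Section~\ref{sec:conclusion} lists open questions.

\section{Notation and Framework}
\label{sec:framework}

We follow the framework of~\cite{DK17}, and add price lists and random charges to it.

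\subsection{Preliminaries}

Let $U$ be a finite, non-empty set of \emph{facts}, that is, of possible tuples. The set
of possible databases is $\mI=2^U$. A \emph{query} maps each database to a finite set of
output tuples; a Boolean query is false when its output is empty. A \emph{bundle} $\bQ$
is a finite, possibly empty, set of queries, and $\bQ(D)$ is the disjoint union of their
outputs. A query is \emph{monotone} if $D\subseteq D'$ implies $Q(D)\subseteq Q(D')$. A
query language $\mL$ is monotone if all its queries are. Examples are conjunctive queries
(CQs), their unions (UCQs), and Datalog. A CQ has at least one atom and may use
constants. We write $\UCQ_k$ for the UCQs with at most $k$ atoms in each disjunct.

The \emph{lookup} of a fact $t$ is the Boolean query that asks whether $t\in D$. For
$S\subseteq U$, let $\bL_S$ be the bundle of the lookups of all facts in $S$. We always
assume that $\mL$ contains the lookups.

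A \emph{witness} for $\bQ$ in $D$ is a set $W\subseteq D$ with $\bQ(W)=\bQ(D)$. If $\bQ$
is monotone, then every set between a witness and $D$ is also a witness.

\subsection{The Pricing Framework}

A \emph{pricing function} assigns a price $p(\bQ,D)\geq0$ to every bundle over $\mL$ and
every database. It is \emph{answer-dependent} if the price depends only on $\bQ$ and
$\bQ(D)$. The function is public and the database is not. The buyer commits to a purchase
and then sees the answer and the price; there are no free quotes. Each purchase may come
from a new account, so prices do not depend on earlier purchases. We write
\[
u=\max_{t\in U,\,D\in\mI}p(\bL_{\{t\}},D)
\]
for the highest price of a single lookup.

A \emph{price list} is a monotone and subadditive function $c:2^U\to\mathbb{R}_+$ with
$c(\emptyset)=0$. It is \emph{additive} if $c(S)=\sum_{t\in S}c_t$. The \emph{unit list}
is $c(S)=|S|$.

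\begin{definition}
A pricing function $p$ \emph{extends} $c$ if $p(\bL_S,D)=c(S\cap D)$ for all $S$ and $D$.
It \emph{weakly extends} $c$ if this equality holds whenever $S\subseteq D$.
\end{definition}

Under an extension, a buyer of lookups pays the list price of the tuples found. A weak
extension may charge in any way for a bundle of lookups that includes an absent tuple.

A \emph{randomized scheme} assigns to each pair $(\bQ,D)$ a distribution of non-negative
charges with finite mean $p(\bQ,D)$. A fresh, independent charge is drawn for each
purchase, and answers are always exact. The number $u$ and the notion of extension then
refer to the mean $p$.

\subsection{Arbitrage Conditions}

Bundles $\bQ_1,\dots,\bQ_r$, with $r\geq1$, \emph{determine} $\bQ$ at $D$ if every $D'$
that satisfies $\bQ_i(D')=\bQ_i(D)$ for all $i$ also satisfies $\bQ(D')=\bQ(D)$. The
absence of information arbitrage and bundle arbitrage~\cite{DK17} amounts to requiring
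$p(\bQ,D)\leq\sum_i p(\bQ_i,D)$ whenever this happens. That requirement is too weak for
prices that depend on the data.

\begin{example}\label{ex:leak}
Let $p(\bQ,D)$ be the number of facts of $D$ whose individual deletion changes the
answer. This is a coverage function over neighbors of $D$, in the style of~\cite{QIRANA}.
It extends the unit list and has neither information nor bundle arbitrage. Let
$U=\{R(a_i,b): 1\leq i\leq n,\ b\in\{0,1\}\}$ and $Q(x)=R(x,y)$. On $D=U$, the query
returns every $a_i$ and costs $0$. On every other database with this answer, some $a_i$
occurs in just one fact, so the price is positive. The buyer thus learns the whole
database, whose list price is $2n$, and pays nothing.
\end{example}

\begin{definition}[Leak-Proof]\label{def:lp}
Bundles $\bQ_1,\dots,\bQ_r$, with $r\geq1$, \emph{reveal} $\bQ$ at $D$ if every $D'$ with
\[
\bQ_i(D')=\bQ_i(D)\quad\text{and}\quad p(\bQ_i,D')=p(\bQ_i,D)\qquad(i=1,\dots,r)
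\]
satisfies $\bQ(D')=\bQ(D)$. For $\alpha\geq1$, the pricing function $p$ is
\emph{$\alpha$-leak-proof} if $p(\bQ,D)\leq\alpha\sum_i p(\bQ_i,D)$ whenever
$\bQ_1,\dots,\bQ_r$ reveal $\bQ$ at $D$.
\end{definition}

Here and below, we omit $\alpha$ when it equals $1$. Bundles that determine $\bQ$ also
reveal it. For answer-dependent functions the converse holds too, so such a function is
leak-proof exactly when it is arbitrage-free in the sense of~\cite{DK17}.

Definition~\ref{def:lp} protects the seller only from buyers who insist on certainty. Our
second condition removes this limitation. A \emph{buyer} $\mA$ is a randomized strategy,
with no computational limits, that makes a bounded number of adaptive purchases and then
accepts or rejects. Its \emph{view} consists of its random coins and of all the answers
and charges it has seen. Let $\cost_\mA(D)$ be its expected total charge on $D$. Its
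\emph{advantage} in verifying the answer of $\bQ$ on $D$ is
\[
\adv_\mA(\bQ,D)=\Pr[\mA\text{ accepts on }D]
-\max_{D':\,\bQ(D')\neq\bQ(D)}\Pr[\mA\text{ accepts on }D'],
\]
where the maximum over the empty set is $0$.

\begin{definition}[Strongly Leak-Proof]\label{def:slp}
A randomized scheme is \emph{strongly $\alpha$-leak-proof} if for all $\mA$, $\bQ$ and $D$,
\[
\adv_\mA(\bQ,D)\cdot p(\bQ,D)\leq\alpha\cdot\cost_\mA(D).
\]
\end{definition}

In particular, a strategy that computes $\bQ$ with error probability at most $\eta$ on
every database must pay at least $(1-2\eta)\,p(\bQ,D)/\alpha$ in expectation, on every
$D$. The definition also covers strategies tailored to one database, so it covers the
serendipitous arbitrage of~\cite{LK14}. A deterministic function that is strongly
$\alpha$-leak-proof is $\alpha$-leak-proof: consider the buyer who purchases
$\bQ_1,\dots,\bQ_r$ and accepts when all answers and prices are the same as on $D$.

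\section{Deterministic Pricing}
\label{sec:det}

In this section we find all leak-proof extensions of a price list, and then examine what
happens when the assumptions are changed.

\subsection{A Characterization of Leak-Proof Functions}

The \emph{witness price} is
\[
w_c(\bQ,D)=\min\{c(W): W\text{ is a witness for }\bQ\text{ in }D\}.
\]

\begin{theorem}\label{thm:unique}
Let $\mL$ be monotone and let $c$ be a price list. For a pricing function $p$, the
following are equivalent:
\begin{enumerate}
\item $p$ extends $c$ and is leak-proof.
\item $p=w_c$.
\end{enumerate}
Moreover, if $p$ extends $c$ and is $\alpha$-leak-proof, then
$w_c/\alpha\leq p\leq\alpha w_c$.
\end{theorem}

The proof has one lemma for each direction.

\begin{lemma}\label{lem:exist}
If $\mL$ is monotone, then $w_c$ extends $c$ and is leak-proof.
\end{lemma}

\begin{proof}
The witnesses for $\bL_S$ in $D$ are the sets between $S\cap D$ and $D$, so $w_c$ extends
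$c$.

Suppose that $\bQ_1,\dots,\bQ_r$ reveal $\bQ$ at $D$. Let $W_i$ be a cheapest witness for
$\bQ_i$ in $D$, and let $W=\bigcup_i W_i$. By monotonicity, $\bQ_i(W)=\bQ_i(D)$. Every
witness for $\bQ_i$ in $W$ is therefore a witness in $D$, and $W_i$ is one of them. Hence
$w_c(\bQ_i,W)=w_c(\bQ_i,D)$. So $W$ gives the same answers and the same prices as $D$,
which implies $\bQ(W)=\bQ(D)$. We conclude that
$w_c(\bQ,D)\leq c(W)\leq\sum_i c(W_i)=\sum_i w_c(\bQ_i,D)$.
\end{proof}

Let $p^-(D)=p(\bL_{U\setminus D},D)$. This is the price of learning, on $D$, that the
database is contained in $D$.

\begin{lemma}\label{lem:sandwich}
Let $\mL$ be monotone, and let $p$ be an $\alpha$-leak-proof weak extension of $c$. For
all $\bQ$ and $D$:
\begin{enumerate}
\item $p(\bQ,D)\leq\alpha\,(w_c(\bQ,D)+p^-(D))$.
\item Some witness $W$ for $\bQ$ in $D$ satisfies $c(W)\leq\alpha\,(p(\bQ,D)+p^-(W))$.
\end{enumerate}
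\end{lemma}

\begin{proof}
For the first part, let $W$ be a cheapest witness. A database that agrees with $D$ on
$\bL_W$ and $\bL_{U\setminus D}$ lies between $W$ and $D$. These two bundles therefore
determine $\bQ$ at $D$, and their prices are $c(W)$ and $p^-(D)$.

For the second part, choose $W$ minimal under inclusion among the subsets of $D$ that
satisfy
\[
\bQ(W)=\bQ(D)\quad\text{and}\quad p(\bQ,W)=p(\bQ,D).
\]
The set $D$ satisfies both conditions, so $W$ exists. Now suppose that the seller's
database is $W$, and that the buyer purchases $\bQ$ and $\bL_{U\setminus W}$. Any
database with the same answers and prices is a subset of $W$ that satisfies both
conditions. By minimality, it equals $W$. The two purchases thus reveal $\bL_W$ at $W$,
and
\[
c(W)=p(\bL_W,W)\leq\alpha\,(p(\bQ,W)+p^-(W))=\alpha\,(p(\bQ,D)+p^-(W)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
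If $p$ extends $c$, then $p^-$ is identically zero, and Lemma~\ref{lem:sandwich} gives
$w_c/\alpha\leq p\leq\alpha w_c$. For $\alpha=1$ this is $1\Rightarrow2$. The direction
$2\Rightarrow1$ is Lemma~\ref{lem:exist}.
\end{proof}

\begin{example}
In Example~\ref{ex:leak}, the witness price of $Q$ is $n$ on every database where $Q$
returns all the $a_i$. Theorem~\ref{thm:unique} says that a discount on any of these
databases creates an arbitrage opportunity, possibly on a smaller database.
\end{example}

\subsection{Charging for Absent Tuples}

Theorem~\ref{thm:unique} assumes that absent tuples are free. We now show that this
assumption is nearly forced: on no database can both the present and the absent tuples be
expensive.

A \emph{literal} is a fact or its negation, and $\bar b$ is the complement of the literal
$b$. For a set $A$ of literals, $\bL_A$ is the bundle of lookups of the underlying facts.
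Let $u_\alpha=\alpha^2(\alpha+1)u$, so that $u_1=2u$.

\begin{lemma}\label{lem:gate}
Let $A$ and $B$ be sets of literals that are true in $D$. Suppose that $\mL$ contains the
query $\bar b\wedge\bigwedge_{a\in A'}a$ for all $b\in B$ and $A'\subseteq A$. If $p$ is
$\alpha$-leak-proof, then $\min\{p(\bL_A,D),\,p(\bL_B,D)\}\leq u_\alpha$.
\end{lemma}

\begin{proof}
For $A'\subseteq A$ and $B'\subseteq B$, define the bundle
\[
\bG(A',B')=\Big(\bar b\wedge\bigwedge_{a\in A'}a\Big)_{b\in B'}.
\]
All its queries are false on $D$. Form a sequence $\bG_0,\dots,\bG_m$ as follows. Start
from $\bG_0=\bG(\emptyset,B)$, add the literals of $A$ one at a time, and then remove the
literals of $B$ one at a time. Every $\bG(A',B')$ in the sequence has $A'=A$ or $B'=B$.
Let $\psi_i=p(\bG_i,D)$.

The bundle $\bG_{i+1}$, together with the lookup of the literal that was added or
removed, determines $\bG_i$ at $D$. The last bundle is empty, so any lookup determines
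it. Hence
\begin{equation}\label{eq:steps}
\psi_i\leq\alpha(\psi_{i+1}+u)\quad\text{and}\quad\psi_m\leq\alpha u.
\end{equation}
Also, if a literal $a\in A'$ is false in $D'$, then its lookup determines $\bG(A',B')$ at
$D'$. Hence
\begin{equation}\label{eq:cheap}
p(\bG(A',B'),D')\leq\alpha u\quad\text{whenever $D'$ violates a literal of $A'$.}
\end{equation}

If $\psi_0\leq\alpha u$, then $p(\bL_B,D)\leq\alpha^2u$, because $\bG_0$ determines
$\bL_B$ at $D$. Otherwise, take the largest $i$ with $\psi_i>\alpha u$, and write
$\bG_i=\bG(A',B')$. By~\eqref{eq:steps}, $\psi_i\leq\alpha(\alpha+1)u$.
By~\eqref{eq:cheap}, every database on which $\bG_i$ costs $\psi_i$ satisfies all of
$A'$. If in addition all queries of $\bG_i$ are false on it, then it satisfies all of
$B'$. So $\bG_i$ reveals both $\bL_{A'}$ and $\bL_{B'}$ at $D$, and each of them costs at
most $\alpha\psi_i\leq u_\alpha$. One of them is $\bL_A$ or $\bL_B$.
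\end{proof}

\begin{corollary}\label{cor:weak}
Let $\mL$ be monotone and contain all conjunctions of facts. Let $p$ be an
$\alpha$-leak-proof weak extension of $c$. Then
$p(\bQ,D)\geq w_c(\bQ,D)/\alpha-u_\alpha$ for all $\bQ$ and $D$. If $c(D)>u_\alpha$, then
also $p(\bQ,D)\leq\alpha\,(w_c(\bQ,D)+u_\alpha)$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:gate} to any database $W$, with $A$ the positive literals and $B$
the negative literals that are true in $W$. The required queries are conjunctions of
facts, and we get $\min\{c(W),p^-(W)\}\leq u_\alpha$. Taking $W=D$ gives the upper bound,
by the first part of Lemma~\ref{lem:sandwich}. For the lower bound, take the witness $W$
from the second part. If $p^-(W)\leq u_\alpha$, the bound follows from that part.
Otherwise $w_c(\bQ,D)\leq c(W)\leq u_\alpha$, and the bound is trivial.
\end{proof}

For $\alpha=1$, the corollary gives $|p-w_c|\leq2u$ on every database whose list price
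exceeds $2u$.

\subsection{Two Tradeoffs}

The witness price applies to monotone queries, and it depends on the data. The next two
theorems show that, in general, neither feature can be removed. They do not assume a
price list. The first is a counterpart, for arbitrary data-dependent prices, of the
half-price tradeoff of~\cite{DK17}.

\begin{theorem}\label{thm:negation}
If $\mL$ contains all conjunctions of literals and $p$ is leak-proof, then
$p(\bQ,D)\leq2u$ for all $\bQ$ and $D$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:gate} with both $A$ and $B$ equal to the set of all literals true in
$D$. This gives $p(\bL_U,D)\leq2u$, and $\bL_U$ determines every bundle.
\end{proof}

\begin{theorem}\label{thm:aps}
Let $U=\{E(a,b):a,b\in V\}$, where $V$ is finite and $|V|\geq2$, and let $\mL$ contain
all CQs. If $p$ is answer-dependent and arbitrage-free, then $p(\bQ,D)\leq12u$ for all
$\bQ$ and $D$.
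\end{theorem}

\begin{proof}
Let $f(S)$ be the price of $\bL_S$ when all its lookups are true, and let $g(S)$ be its
price when all are false. Both functions are monotone and subadditive. In each step
below, we bound the price of an answer on one database and use that answer on another.

Fix a fact $t$, and consider the bundle $(s\wedge t)_{s\neq t}$. On the empty database,
the lookup of $t$ determines it, so its all-false answer costs at most $u$. It has the
same answer on $\{t\}$, where together with the lookup of $t$ it determines
$\bL_{U\setminus\{t\}}$. Hence $g(S)\leq2u$ for every $S\neq U$, and $g(U)\leq3u$.

Let $\Lambda$ be the set of all loops $E(a,a)$, and let $K=U\setminus\Lambda$. Consider
the query $\exists x_1\cdots x_{|V|}\bigwedge_{i\neq j}E(x_i,x_j)$. On a database with a
loop, one lookup determines that it is true, so this answer costs at most $u$. The query
is also true on $K$, where together with $\bL_\Lambda$ it determines $\bL_K$. Hence
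$f(K)\leq u+g(\Lambda)\leq3u$.

Finally, consider the bundle $(\exists x\,E(a,x)\wedge E(x,x))_{a\in V}$. On $K$ plus one
loop, it is determined by $\bL_K$ and one lookup, so its all-true answer costs at most
$4u$. It has the same answer on $\Lambda$, where together with $\bL_K$ it determines
$\bL_\Lambda$. Hence $f(\Lambda)\leq4u+g(K)\leq6u$.

It follows that $f(U)\leq9u$, and so $p(\bQ,D)\leq f(D)+g(U\setminus D)\leq12u$.
\end{proof}

\section{Randomized Pricing}
\label{sec:rand}

We now turn to the stronger buyers of Definition~\ref{def:slp}. The language is monotone,
except in Section~\ref{sec:randneg}.

\subsection{A Characterization of the Highest Prices}

A \emph{cut} for $\bQ$ in $D$ is a set $B\subseteq D$ with
$\bQ(D\setminus B)\neq\bQ(D)$. By monotonicity, a subset of $D$ is a witness if and only
if it meets every cut. This suggests a fractional relaxation. A \emph{weighting} of $D$
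assigns a number $\mu_S\geq0$ to each $S\subseteq D$. We write
\[
c(\mu)=\sum_S\mu_S\,c(S),\qquad \mu[B]=\sum_{S:\,S\cap B\neq\emptyset}\mu_S.
\]

\begin{definition}
A \emph{fractional witness} for $\bQ$ in $D$ is a weighting $\mu$ of $D$ such that
$\mu[B]\geq1$ for every cut $B$. The \emph{fractional witness price} $\varphi_c(\bQ,D)$
is the minimum of $c(\mu)$ over all fractional witnesses.
\end{definition}

For an additive list it suffices to put weight on singletons, since giving each singleton
$\{t\}$ the weight $x_t=\mu[\{t\}]$ preserves the cost and the constraints. Writing
$x(B)=\sum_{t\in B}x_t$, we then have
\begin{equation}\label{eq:additive}
\varphi_c(\bQ,D)=\min\Big\{\sum_{t\in D}c_tx_t\;:\;x\geq0,\ x(B)\geq1
\text{ for every cut }B\Big\}.
\end{equation}
This is a weighted, deletion-only form of fractional certificate
complexity~\cite{Aar08,Tal13,GSS16}.

A list is \emph{fractionally subadditive} if $c(T)\leq c(\mu)$ whenever $\mu$ is a
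weighting of $U$ with $\mu[\{t\}]\geq1$ for all $t\in T$. All submodular lists have this
property~\cite{Feige09}. They include additive lists and concave volume discounts.

For a pricing function $F$ and $0<\eps\leq1$, the \emph{$\eps$-noisy version} of $F$
charges $\xi\cdot F(\bQ,D)$, where $\xi$ is uniform on $[1-\eps,1+\eps]$. Its mean is
$F$. Let
\[
\kappa_\eps=\frac{1+\eps}{2\eps},
\]
so that $\kappa_\eps\geq1$ and $\kappa_1=1$.

\begin{theorem}\label{thm:random}
Let $\mL$ be monotone and let $c$ be a price list.
\begin{enumerate}
\item Every strongly $\alpha$-leak-proof scheme that extends $c$ has mean
$p\leq\alpha\varphi_c$.
\item If $c$ is fractionally subadditive, then the $\eps$-noisy version of $\varphi_c$
extends $c$ and is strongly $\kappa_\eps$-leak-proof. For $\eps=1$ it is strongly
leak-proof.
\item If $c$ is not fractionally subadditive, then no strongly leak-proof scheme extends
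$c$.
\end{enumerate}
\end{theorem}

We prove parts 1 and 3 here, and part 2 in Section~\ref{sec:hide}.

\begin{proof}[Proof of parts 1 and 3]
Let $\mu$ be a cheapest fractional witness for $\bQ$ in $D$. By adding weight to the empty
set, we may assume that $M=\sum_S\mu_S\geq1$. Consider the buyer who picks $S$ with
probability $\mu_S/M$, purchases $\bL_{S\cup(U\setminus D)}$, and accepts if the answer
is the same as on $D$. On $D$, this buyer always accepts and pays $\varphi_c(\bQ,D)/M$ in
expectation. Suppose that $\bQ(D')\neq\bQ(D)$. If $D'\not\subseteq D$, the buyer always
rejects. Otherwise $B=D\setminus D'$ is a cut, and the buyer rejects with probability
$\mu[B]/M\geq1/M$. The advantage is thus at least $1/M$, which gives
$p(\bQ,D)\leq\alpha\varphi_c(\bQ,D)$.

For part 3, suppose that a strongly leak-proof scheme extends $c$. A weighting $\mu$ with
$\mu[\{t\}]\geq1$ for all $t\in T$ is a fractional witness for $\bL_T$ in $U$. By part 1,
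$c(T)=p(\bL_T,U)\leq c(\mu)$. So $c$ is fractionally subadditive.
\end{proof}

Together with Theorem~\ref{thm:unique}, part 1 shows that randomness is necessary.

\begin{corollary}\label{cor:needrandom}
Let $|U|=2r$, and let $\mL$ be a monotone language that contains $\UCQ_1$. If a
deterministic function extends the unit list and is strongly $\alpha$-leak-proof, then
$\alpha>\sqrt{|U|}/2$.
\end{corollary}

\begin{proof}
Let $\bQ$ consist of all disjunctions of $r$ distinct facts, and let $D=U$. The cuts are
the sets of size at least $r$, so $w_c(\bQ,D)=r+1$. Taking $x_t=1/r$
in~\eqref{eq:additive} gives $\varphi_c(\bQ,D)\leq2$. Hence
$(r+1)/\alpha\leq p(\bQ,D)\leq2\alpha$.
\end{proof}

\subsection{Hiding the Leak}
\label{sec:hide}

\begin{example}\label{ex:triangle}
Let $U=\{r,s,t\}$ with the unit list, and let $\bQ=(r\vee s,\ s\vee t,\ r\vee t)$. The
all-true answer has fractional witness price $3/2$ on $U$, and $2$ on the databases with
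two facts. An exact bill of $3/2$ would therefore reveal three tuples at half their list
price. With $\eps=1$, the charge is uniform on $[0,3]$ in the first case and on $[0,4]$ in
the second. These distributions have total variation distance $1/4$.
\end{example}

The following property is what makes the noise effective in general.

\begin{definition}\label{def:stable}
A pricing function $F$ is \emph{stable} for $c$ if for all $\bQ$ and $D$ there is a
weighting $\mu=\mu^{\bQ,D}$ of $D$, with weights at most $1$, such that
$c(\mu)=F(\bQ,D)$ and every $B\subseteq D$ with $\mu[B]<1$ satisfies
\[
\bQ(D\setminus B)=\bQ(D)\quad\text{and}\quad
F(\bQ,D)\leq F(\bQ,D\setminus B)\leq\frac{F(\bQ,D)}{1-\mu[B]}.
\]
\end{definition}

\begin{lemma}\label{lem:phistable}
If $\mL$ is monotone, then $\varphi_c$ is stable for $c$.
\end{lemma}

\begin{proof}
Let $\mu$ be a cheapest fractional witness for $\bQ$ in $D$. Truncating its weights at $1$
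keeps it feasible, so we may assume that they are at most $1$. Let $\mu[B]<1$. Then $B$ is
not a cut, so $\bQ(D\setminus B)=\bQ(D)$.

If $B'$ is a cut in $D$, then $B'\setminus B$ is a cut in $D\setminus B$, because
\[
\bQ(D\setminus(B\cup B'))\subseteq\bQ(D\setminus B')\subsetneq\bQ(D)=\bQ(D\setminus B).
\]
So every fractional witness in $D\setminus B$ is also one in $D$. This is the first
inequality.

If $B'$ is a cut in $D\setminus B$, then $B\cup B'$ is a cut in $D$, so
$\mu[B\cup B']\geq1$. The sets that avoid $B$ and meet $B'$ thus have total weight at
least $1-\mu[B]$. Keep only the sets that avoid $B$, and divide their weights by
$1-\mu[B]$. The result is a fractional witness in $D\setminus B$, which gives the second
inequality.
\end{proof}

\begin{lemma}\label{lem:couple}
Let $F$ be stable for $c$, and suppose that the seller uses its $\eps$-noisy version. For
every buyer $\mA$ and database $D$, there is a weighting $\nu^D$ of $D$ such that:
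\begin{enumerate}
\item $c(\nu^D)=\cost_\mA(D)$.
\item For every $B\subseteq D$, the views of $\mA$ on $D$ and on $D\setminus B$ have total
variation distance at most $\kappa_\eps\,\nu^D[B]$.
\end{enumerate}
Consequently, $\adv_\mA(\bQ,D)\cdot\varphi_c(\bQ,D)\leq\kappa_\eps\cdot\cost_\mA(D)$ for
every monotone bundle $\bQ$.
\end{lemma}

\begin{proof}
Consider first a single purchase of a bundle $\bQ'$, and let $\mu=\mu^{\bQ',D}$. We claim
that the pair (answer, charge) has distributions on $D$ and on $D\setminus B$ at distance
at most $\kappa_\eps\mu[B]$. This is trivial if $\mu[B]\geq1$. Otherwise the answers
agree, and the means $a=F(\bQ',D)$ and $b=F(\bQ',D\setminus B)$ satisfy
$(1-\mu[B])\,b\leq a\leq b$. If $a=0$, then both charges are zero. If $a>0$, the charges
are uniform on $[(1-\eps)a,(1+\eps)a]$ and on $[(1-\eps)b,(1+\eps)b]$. The second density
exceeds the first only at points between $(1+\eps)a$ and $(1+\eps)b$. The distance is
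therefore at most
\[
\frac{(1+\eps)(b-a)}{2\eps b}=\kappa_\eps\Big(1-\frac ab\Big)\leq\kappa_\eps\,\mu[B],
\]
as claimed.

Now let $\bQ_1,\bQ_2,\dots$ be the random sequence of bundles that $\mA$ purchases on $D$,
and define
\[
\nu^D=\mathbb{E}\Big[\sum_i\mu^{\bQ_i,D}\Big].
\]
The noise of the $i$th purchase has mean $1$ and is drawn after $\bQ_i$ has been chosen.
Hence $\cost_\mA(D)=\mathbb{E}[\sum_iF(\bQ_i,D)]=c(\nu^D)$.

Fix $B$, and run $\mA$ on $D$ and on $D\setminus B$ with the same coins. As long as the
two views agree, both runs purchase the same bundle $\bQ_i$. By the claim, we can couple
the two outcomes of this purchase so that they differ with conditional probability at
most $\kappa_\eps\mu^{\bQ_i,D}[B]$. Once the views differ, the runs continue
independently. Summing over the step at which the first difference occurs, the final
views differ with probability at most
$\kappa_\eps\mathbb{E}[\sum_i\mu^{\bQ_i,D}[B]]=\kappa_\eps\nu^D[B]$.

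For the last statement, let $\gamma=\adv_\mA(\bQ,D)$, and assume that $\gamma>0$. For
every cut $B$ for $\bQ$ in $D$, the acceptance probabilities on $D$ and on $D\setminus B$
differ by at least $\gamma$. So $\kappa_\eps\nu^D[B]\geq\gamma$. This means that
$(\kappa_\eps/\gamma)\,\nu^D$ is a fractional witness for $\bQ$ in $D$, and its cost is
$\kappa_\eps\cost_\mA(D)/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}, part 2]
By Lemmas~\ref{lem:phistable} and~\ref{lem:couple}, the scheme is strongly
$\kappa_\eps$-leak-proof. It remains to see that $\varphi_c$ extends $c$. The cuts for
$\bL_S$ in $D$ are the subsets of $D$ that meet $S\cap D$. Putting weight $1$ on $S\cap D$
shows that $\varphi_c(\bL_S,D)\leq c(S\cap D)$. Conversely, every fractional witness has
$\mu[\{t\}]\geq1$ for all $t\in S\cap D$. By fractional subadditivity, it costs at least
$c(S\cap D)$.
\end{proof}

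\subsection{Buyers with a Prior}

Definition~\ref{def:slp} considers buyers who must be reliable on every database. A buyer
with a prior may be content to be right on typical databases. For tuple-independent
priors, Lemma~\ref{lem:couple} covers this case as well: with a suitable list, the buyer
pays in proportion to the information gained, including the information in the charges.
Let $H(q)$ denote the binary entropy function.

\begin{corollary}\label{cor:info}
Let the random database $X$ contain each fact $t$ independently with probability
$q_t\in(0,1)$, and let $c$ be additive with $c_t=H(q_t)/q_t$. Suppose that the seller uses
the $\eps$-noisy version of a function that is stable for $c$. Then the view $Y$ of any
buyer $\mA$ satisfies
\[
I(X;Y)\leq\kappa_\eps\cdot\mathbb{E}[\cost_\mA(X)].
\]
\end{corollary}

\begin{proof}
Let $X_t$ be the indicator of $t\in X$, and let $X_{-t}$ be the remaining indicators. By
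the chain rule and independence, $I(X;Y)\leq\sum_tI(X_t;Y\mid X_{-t})$. Fix $t$ and
$X_{-t}$, so that $X$ is either some $D\ni t$ or $D\setminus\{t\}$. The two distributions
of $Y$ have distance $\delta\leq\kappa_\eps\nu^D[\{t\}]$, so they share a common component
of mass $1-\delta$. We can thus generate $Y$ from the output of a channel that erases
$X_t$ with probability $1-\delta$, and the mutual information is at most $\delta H(q_t)$.
Therefore
\[
I(X;Y)\leq\kappa_\eps\sum_tH(q_t)\,\mathbb{E}\big[\nu^X[\{t\}]\,\big|\,t\in X\big]
=\kappa_\eps\,\mathbb{E}\Big[\sum_{t\in X}c_t\,\nu^X[\{t\}]\Big]
=\kappa_\eps\,\mathbb{E}[c(\nu^X)],
\]
and $c(\nu^X)=\cost_\mA(X)$.
\end{proof}

The bound is tight for the $1$-noisy version of $\varphi_c$, under which the whole
database has expected price $\sum_tH(q_t)$, the entropy of $X$.

\subsection{A Tradeoff for Negation}
\label{sec:randneg}

Bounded noise does not remove the collapse of Theorem~\ref{thm:negation}.

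\begin{theorem}\label{thm:randneg}
Let $\mL$ contain all conjunctions of literals. Suppose that a scheme is strongly
$\alpha$-leak-proof and never charges more than $R\geq1$ times its mean. Then
$p(\bQ,D)\leq6R^2\alpha^3u$ for all $\bQ$ and $D$.
\end{theorem}

\begin{proof}
Use the bundles $\bG_i$ from the proof of Lemma~\ref{lem:gate}, with $A=B$ the set of all
literals true in $D$. The bounds~\eqref{eq:steps} and~\eqref{eq:cheap} use only
determinacy, so they hold for the means. If $\psi_0\leq2R\alpha u$, we are done, because
$\bG_0$ determines every bundle at $D$. Otherwise, take the largest $i$ with
$\psi_i>2R\alpha u$. Then $\psi_i\leq3R\alpha^2u$ by~\eqref{eq:steps}.

Consider the buyer who purchases $\bG_i=\bG(A',B')$ and accepts if all answers are false
and the charge exceeds $R\alpha u$. By~\eqref{eq:cheap}, acceptance is possible only on
databases that satisfy $A'$, and then also $B'$. The only such database is $D$. If
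$\gamma$ is the probability of acceptance on $D$, then
$\psi_i\leq R\alpha u+\gamma R\psi_i$, so $\gamma\geq1/(2R)$. Hence
$p(\bQ,D)\leq2R\alpha\psi_i\leq6R^2\alpha^3u$.
\end{proof}

\section{Computing the Pricing Function}
\label{sec:compute}

In this section we give an efficient randomized scheme, and then prove two lower bounds.
A database is given as a list of its facts.

\subsection{A Linear Program for Unions of Conjunctive Queries}

Let $c$ be additive, with rational $c_t$, and let $\bQ$ be a bundle of UCQs. A
\emph{derivation} of an output tuple $e\in\bQ(D)$ is the set of facts of $D$ onto which
some valuation that produces $e$ maps the atoms of a disjunct. The derivations of $e$ in
$D\setminus B$ are its derivations in $D$ that avoid $B$, and $e$ is an output on
$D\setminus B$ exactly when there is at least one. Let $\ell_c(\bQ,D)$ be the value of the
following program, in which $d$ ranges over the derivations of $e$:
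\begin{align*}
\text{minimize}\quad&\sum_{t\in D}c_tx_t\\
\text{subject to}\quad&\sum_dz_{e,d}=1&&\text{for all }e\in\bQ(D),\\
&\sum_{d\ni t}z_{e,d}\leq x_t&&\text{for all }e\in\bQ(D),\ t\in D,\\
&x,z\geq0.
\end{align*}

\begin{theorem}\label{thm:lp}
Let $c$ be additive and let $\mL=\UCQ_k$. The $\eps$-noisy version of $\ell_c$ extends
$c$, has mean at least $\varphi_c$, and is strongly $k\kappa_\eps$-leak-proof. For
$\eps=1$ it is strongly $k$-leak-proof. For fixed $k$, the value $\ell_c(\bQ,D)$ is
computable in time polynomial in the size of $\bQ$, $D$ and $(c_t)_{t\in D}$.
\end{theorem}

We need two lemmas.

\begin{lemma}\label{lem:lpstable}
The function $\ell_c$ is stable for $c$.
\end{lemma}

\begin{proof}
Let $(x,z)$ be an optimal solution with all $x_t\leq1$. Let $\mu$ put weight $x_t$ on each
singleton $\{t\}$, so that $c(\mu)=\ell_c(\bQ,D)$ and $\mu[B]=x(B)$. Suppose that
$x(B)<1$.

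For each $e$, the numbers $z_{e,d}$ form a probability distribution on derivations. By the
union bound, a derivation drawn from it meets $B$ with probability at most $x(B)$. So
every $e$ keeps a derivation, and $\bQ(D\setminus B)=\bQ(D)$. Condition each distribution
on avoiding $B$. This multiplies probabilities by at most $1/(1-x(B))$, so the conditioned
distributions, together with $x_t/(1-x(B))$ for $t\notin B$, are feasible for
$D\setminus B$. Hence $\ell_c(\bQ,D\setminus B)\leq\ell_c(\bQ,D)/(1-x(B))$. Conversely,
since the answers agree, every feasible solution for $D\setminus B$ extends by zeros to
one for $D$. Hence $\ell_c(\bQ,D)\leq\ell_c(\bQ,D\setminus B)$.
\end{proof}

\begin{lemma}\label{lem:lpgap}
For bundles over $\UCQ_k$, we have $\varphi_c\leq\ell_c\leq k\varphi_c$.
\end{lemma}

\begin{proof}
We have just seen that if $(x,z)$ is optimal and $x(B)<1$, then $B$ is not a cut. So $x$
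is feasible in~\eqref{eq:additive}, and $\varphi_c\leq\ell_c$.

Now let $x$ be optimal in~\eqref{eq:additive}, and fix $e\in\bQ(D)$. By linear programming
duality,
\[
\max\Big\{\sum_dz_d: z\geq0,\ \sum_{d\ni t}z_d\leq kx_t\ \forall t\Big\}
=\min\Big\{\sum_tkx_tv_t: v\geq0,\ v(d)\geq1\ \forall d\Big\}.
\]
We bound the right side by threshold rounding~\cite{Hoch82}. Each derivation has at most
$k$ facts. So for any feasible $v$, the set $B=\{t:v_t\geq1/k\}$ meets every derivation of
$e$, and it is a cut. It follows that $\sum_tkx_tv_t\geq x(B)\geq1$. The maximum is thus
at least $1$, and we can scale an optimal $z$ down to total weight $1$. Doing this for
every $e$ completes $kx$ to a feasible solution of the program that defines $\ell_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
A true lookup of $t$ has the single derivation $\{t\}$, so $\ell_c$ extends $c$. By
Lemmas~\ref{lem:couple}, \ref{lem:lpstable} and~\ref{lem:lpgap}, we have
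$\ell_c\geq\varphi_c$, and every buyer satisfies
\[
\adv_\mA(\bQ,D)\cdot\ell_c(\bQ,D)\leq k\kappa_\eps\cdot\cost_\mA(D).
\]
Each disjunct has at most $|D|^k$ satisfying valuations, so for fixed $k$ the program can
be written down and solved in polynomial time.
\end{proof}

The proof uses the bound on the number of atoms only for the bundle that the buyer wants
to learn. The guarantee for that bundle still holds if the buyer may purchase arbitrary
UCQs, priced in the same way.

\subsection{The Dependence on the Number of Atoms}

Both lower bounds use the following result of Dinur, Guruswami, Khot and Regev. Their
construction has vertex weights, which, as they note, can be removed by duplicating
vertices.

\begin{theorem}[\cite{DGKR05}]\label{thm:dgkr}
For every $k\geq3$ and $\eta>0$, it is NP-hard to distinguish $k$-uniform hypergraphs on
$N$ vertices that have a vertex cover of size at most $(\frac1{k-1}+\eta)N$ from those in
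which every vertex cover has size at least $(1-\eta)N$.
\end{theorem}

Theorem~\ref{thm:lp} achieves $\alpha=k$ and $\beta=1$ in the next statement.

\begin{theorem}\label{thm:tight}
Fix $k\geq3$ and $\alpha,\beta\geq1$, and let $c$ be the unit list. Suppose that for every
$N$ there is a strongly $\alpha$-leak-proof scheme for $\UCQ_k$, over a set $U$ of $N$
facts, whose mean $p$ extends $c$ and satisfies $p\geq\varphi_c/\beta$. Suppose also that
one algorithm computes these means in time polynomial in $N$ and the size of the bundle.
Then $\alpha\beta\geq k-1$, unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Take a $k$-uniform hypergraph with vertex set $\mathbb{Z}_N$, at least one edge, and
minimum vertex cover size $\tau$. Let $D=U=\{t_v:v\in\mathbb{Z}_N\}$. Let $\bQ$ contain,
for each $s\in\mathbb{Z}_N$, the query $\bigvee_e\bigwedge_{v\in e}t_{v+s}$, where $e$
ranges over the edges. The cuts are exactly the cyclic shifts of vertex covers. The vector
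$x_t=1/\tau$ is feasible in~\eqref{eq:additive}. Conversely, adding the constraints for
the $N$ shifts of a minimum cover gives $\tau\,x(D)\geq N$ for every feasible $x$. Hence
$\varphi_c(\bQ,D)=N/\tau$.

By Theorem~\ref{thm:random}, $\varphi_c/\beta\leq p\leq\alpha\varphi_c$. The price thus
gives $\tau$ within a factor $\alpha\beta$. If $\alpha\beta<k-1$, this solves the problem
of Theorem~\ref{thm:dgkr} for small enough $\eta$.
\end{proof}

\subsection{The Complexity of Deterministic Pricing}

Finding a smallest witness is NP-hard~\cite{TWBBV13,HS24}, and by
Theorem~\ref{thm:unique} this is an obstacle to deterministic pricing with the unit list.
A seller might hope to avoid it by designing the list differently, for example with steep
volume discounts. We show that this cannot work as long as the list separates large
purchases from small ones by a polynomial factor.

Let $U_n$ be the set of all facts $E(a,b)$ in which $a$ and $b$ are $n$-bit strings.

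\begin{theorem}\label{thm:hard}
Fix $\alpha\geq1$ and $\delta>0$. For each $n$, let $c_n$ be a price list on $U_n$, and let
$p_n$ be a deterministic pricing function that is either
\begin{enumerate}
\item an $\alpha$-leak-proof extension of $c_n$ for CQs with at most eight atoms, or
\item an $\alpha$-leak-proof weak extension of $c_n$ for all CQs.
\end{enumerate}
Suppose that no single lookup costs more than $1$, and that for all large $n$ some set of
$n$ facts has list price at least $n^\delta$. If $p_n(Q,D)$ can be computed within
additive error $1$, in time polynomial in $n$ and $|D|$, for single CQs $Q$ with eight
atoms, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{theorem}

\begin{proof}
We drop the subscript $n$. Let $C=\alpha^2(\alpha+1)$. In both cases,
Theorem~\ref{thm:unique} or Corollary~\ref{cor:weak} gives
\begin{equation}\label{eq:sandwich}
w_c(Q,D)/\alpha-C\leq p(Q,D)\leq\alpha\,(w_c(Q,D)+C)\qquad\text{whenever }c(D)>C.
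\end{equation}
Choose a constant $\eta>0$ so small that $\rho=(7\eta)^{\delta/2}$ is at most
$1/(8\alpha^2)$. By Theorem~\ref{thm:dgkr}, for a large enough constant $k$ it is NP-hard
to distinguish two cases for a $k$-uniform hypergraph $(V,\mathcal{E})$ with $|V|=N$ and
$\mathcal{E}\neq\emptyset$. In the \emph{yes} case, some vertex cover has size at most
$\eta N$. In the \emph{no} case, every vertex cover has size at least $(1-\eta)N$. Let $n$
be a polynomial in the length of the input, large enough that both $N$ and
$(k+1)|\mathcal{E}|$ are at most $\eta n^{\delta/2}$.

\emph{Choosing a scale.}
Let $h(s)=\max\{c(S):|S|\leq s\}$. Then $h(s)\leq s$ and $h(n)\geq n^\delta$. Choose
$m\in\{1,\dots,n\}$ to maximize $h(m)/m^{\delta/2}$. This maximum is at least
$n^{\delta/2}$, so
\[
m\geq h(m)\geq n^{\delta/2}.
\]
The choice of $m$ also gives $h(s)\leq(s/m)^{\delta/2}h(m)$ for every $s\leq m$. In
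particular, every set of at most $7\eta m$ facts has list price at most $\rho\,h(m)$. Fix
a set $T$ of $m$ facts with $c(T)=h(m)$.

\emph{The reduction.}
Let $J=\lfloor m/N\rfloor$. For each $v\in V$ and $j\in\{1,\dots,J\}$, pick a different
fact $t_{v,j}=E(x_{v,j},y_{v,j})$ of $T$. Fewer than $N\leq\eta m$ facts of $T$ are left
over. Use distinct strings that do not occur in $T$ to name two nodes $a$ and $b$, the
hyperedges $e$, the vertices $v$, the indices $j$, and a node $z_{v,j}$ for each pair
$(v,j)$. Only $O(n)$ strings are needed, so this is possible for large $n$. The database
$D$ consists of $T$ and, for all $e$, $v$ and $j$, the facts
\begin{gather*}
E(a,e),\qquad E(e,v)\ \text{ if }v\in e,\qquad E(b,j),\\
E(v,z_{v,j}),\qquad E(j,z_{v,j}),\qquad E(z_{v,j},x_{v,j}),\qquad E(y_{v,j},z_{v,j}).
\end{gather*}
The query, in which $a$ and $b$ are the only constants, is
\[
Q(e,j)=E(a,e),\,E(e,v),\,E(v,z),\,E(b,j),\,E(j,z),\,E(z,x),\,E(x,y),\,E(y,z).
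\]

Consider a satisfying valuation in $D$. The first five atoms force $e$ to be a hyperedge,
$v$ a vertex of $e$, $j$ an index, and $z=z_{v,j}$. The only edge out of $z_{v,j}$ goes to
$x_{v,j}$, so $x=x_{v,j}$. The edges into $z_{v,j}$ come from $v$, $j$ and $y_{v,j}$. Since
$x_{v,j}$ has no edge to $v$ or $j$, we have $y=y_{v,j}$. Thus
$Q(D)=\mathcal{E}\times\{1,\dots,J\}$. The output $(e,j)$ has one derivation for each
$v\in e$, and that derivation contains $t_{v,j}$.

\emph{The yes case.}
We build a witness from a cover of size at most $\eta N$. The cover is non-empty, so
$\eta N\geq1$. Take all facts $E(a,e)$ and $E(e,v)$; there are
$(k+1)|\mathcal{E}|\leq\eta m$ of them. Take all facts $E(b,j)$; there are
$J\leq\eta m$ of them. For each $v$ in the cover and each $j$, take $t_{v,j}$ and the four
facts at $z_{v,j}$; there are at most $5\eta m$ of these. The resulting witness has at
most $7\eta m$ facts, so $w_c(Q,D)\leq\rho\,h(m)$.

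\emph{The no case.}
Let $W$ be any witness. For each $j$, the set $\{v:t_{v,j}\in W\}$ is a vertex cover.
Hence $|T\setminus W|\leq\eta NJ+N\leq2\eta m$. Since $c$ is monotone and subadditive,
\[
c(W)\geq c(T)-c(T\setminus W)\geq(1-\rho)\,h(m).
\]

\emph{Deciding between the cases.}
For large $n$ we have $c(D)\geq h(m)>C$, so~\eqref{eq:sandwich} applies. It gives
$p(Q,D)\leq h(m)/(8\alpha)+\alpha C$ in the yes case, and
$p(Q,D)\geq7h(m)/(8\alpha)-C$ in the no case. Since $h(m)\geq n^{\delta/2}$, for large $n$
we can tell the cases apart by comparing the computed price with
$\lfloor h(m)/(2\alpha)\rfloor$. This threshold and the set $T$ depend only on $n$, so
they can be supplied as advice of polynomial length.
\end{proof}

Take the unit list and CQs with at most eight atoms. A randomized polynomial-time scheme
is strongly $8$-leak-proof, by Theorem~\ref{thm:lp}. Unless
$\mathrm{NP}\subseteq\mathrm{P/poly}$, no deterministic polynomial-time extension is even
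$\alpha$-leak-proof, for any constant $\alpha$.

\section{Related Work}
\label{sec:related}

Koutris et al.~\cite{KUBHS15} price a query by the cheapest set of priced views that
determines it. When the views are lookups and absent tuples are free, their formula gives
$w_c$, and the first part of Lemma~\ref{lem:sandwich} is their argument. They obtain a
unique function by requiring it to be discount-free, that is, as large as possible.
Theorem~\ref{thm:unique} needs no such requirement, because the leak supplies the matching
lower bound. Tang et al.~\cite{TWBBV13} proposed pricing by minimal provenance, proved
arbitrage properties stated in terms of contributing tuples, and showed that exact
computation is NP-hard. Witnesses come from the study of provenance~\cite{BKT01}. Hu and
Sintos~\cite{HS24} classify the exact and approximate complexity of finding a smallest
witness for CQs without self-joins. Theorem~\ref{thm:hard} differs from these hardness
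results in that the seller chooses both the cost function and the pricing function.

Li and Miklau~\cite{LM12} require prices to be non-disclosive. Lin and Kifer~\cite{LK14}
study price-based arbitrage, in which answers are deduced from price quotes, together with
serendipitous and almost-certain arbitrage. Their solutions, and the characterizations of
Deep and Koutris~\cite{DK17}, concern prices that depend only on the query and its answer.
Our definitions are motivated by these forms of arbitrage, but they let a price disclose
information provided that the buyer has paid for it. QIRANA~\cite{QIRANA} and the revenue
maximization algorithms built on it~\cite{CDKT19} guarantee the absence of information and
bundle arbitrage. Wu et al.~\cite{WJFLR26} study arbitrage for Bayesian buyers who choose
from a menu with posted prices.

Li et al.~\cite{LLMS14} price queries whose answers are noisy. In our schemes the answers
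are exact and the charges are noisy. Stability is similar in spirit to the smooth
sensitivity of Nissim, Raskhodnikova and Smith~\cite{NRS07}, where a data-dependent scale
changes slowly between neighboring databases. In Definition~\ref{def:stable}, the allowed
change is measured by the same weighting that sets the price. The linear
program~\eqref{eq:additive}, and its interpretation as the cost of randomized spot checks,
come from work on randomized and fractional certificate
complexity~\cite{Aar08,Tal13,GSS16}. The coupling in Lemma~\ref{lem:couple} follows the
usual lower bound argument for randomized decision trees. The additional step is that one
noisy purchase can be accounted for as a fractional set of lookups with the same cost.

\section{Conclusion}
\label{sec:conclusion}

For monotone queries, prices can depend on the data without giving the buyer an arbitrage
opportunity. A deterministic extension of a price list must charge for a cheapest witness,
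which is intractable in general. A randomized extension of a fractionally subadditive list
can charge for a cheapest fractional witness, and no more. For additive lists and
$\UCQ_k$, a linear program achieves this guarantee within a factor $k$.

Several questions remain open. Theorem~\ref{thm:tight} does not exclude an efficient,
exactly leak-proof randomized scheme that charges well below $\varphi_c$ on some queries.
Our positive results use the fact that every subset of a possible database is possible, so
they do not cover constraints that force tuples to exist, such as foreign keys. Finally,
our buyers commit before they see a charge. It would be useful to know how much advance
information about the price a seller can safely give.

\end{document}
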